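# ROW-CYCLIC GIBBS SAMPLING IS SLOW FOR BAYESIAN ENVELOPE MODELS WITH MANY RESPONSES

Claude

*Autonomous unpublished manuscript*

The Gibbs sampler of Khare, Pal and Su for the envelope model updates an $r\times r$ orthogonal matrix two columns at a time. It is Harris ergodic under both systematic and random scan. We show that the two scans are far from equivalent when the systematic scan takes the pairs in the row-cyclic order produced by two nested loops. Fix the envelope dimension and let the sample size be $n=o(r)$. Draw the data from the model, under a conjugate prior that gives the eigenvalues finite variance and is invariant under rotations of the immaterial subspace. A sweep through all $r(r-1)/2$ pairs then does little more than reverse the order of the eigenvectors of the error covariance, and the next sweep restores it. The chain needs at least order $(r/n)^{1/2}$ sweeps to converge. Well before that time, its estimate of the posterior mean of the covariance is asymptotically no better than after two sweeps. The stationary random scan estimates the same mean with vanishing relative error after $t\gg nr$ steps, which can be a vanishing fraction of one sweep. For fixed $n$, a lower bound of order $r^{1/2}$ sweeps holds for every standardized data set. For the uniform target, the relaxation time is of order $r$ sweeps, which up to a constant is the worst that any ordering of the pairs can give.

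*Key words and phrases.* Envelope model, Gibbs sampling, scan order, Kac's walk, mixing time.

## 1. Introduction.

**1.1. Background.** The envelope model [5] for the regression of $r$ responses on $p$ predictors is

$$
Y=\mu+\Gamma\eta X+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T. \tag{1}
$$

Here $O=[\Gamma\ \ \Gamma_0]$ is orthogonal. The $u$ columns of $\Gamma$ are called material, and the other $m=r-u$ columns immaterial. Khare, Pal and Su [11] take $\Omega$ and $\Omega_0$ diagonal with decreasing entries, so that the columns of $O$ are eigenvectors of $\Sigma$. They explore the posterior by resampling eigenvalues and pairs of columns. Their Theorem 2 states that the systematic and random scans are both Harris ergodic, and one of the main attractions of their method is that it applies when $n<r$. Later work has developed other algorithms [4, 12], but we know of no published rate of convergence for these two.

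In this paper, we limit how far that theorem can be improved for the *row-cyclic* order

$$
(1,2),(1,3),\dots,(1,r),(2,3),\dots,(2,r),\dots,(r-1,r). \tag{2}
$$

This is the order in which the proof of Lemma 3 of [11] takes the pairs. Since every column meets every other, one might expect a sweep to scramble the matrix. For $n\ll r$ it does not. Under the assumptions of Section 2, with $u$ fixed and data from the model, a natural function of $\Sigma$ stays almost perfectly correlated with its initial value for order $r^{5/2}n^{-1/2}$ pair updates. The random scan decorrelates it in order $nr$ updates.

The reason is easiest to see for the uniform target. Give the columns the labels $1,\dots,r$, and exchange two labels whenever their columns are updated together. In the order (2), every update involves consecutive labels. Exchanging the two outputs of a uniform rotation is harmless, so the sweep is a nearest-neighbor process in disguise, and information spreads only by diffusion. For a posterior the exchange is not harmless: a typical rotation angle is of order $n^{-1/2}$, so a typical update barely moves its columns. Our main task is to show that the resulting biases cancel.

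Scan order is known to matter. The two scans are comparable in many solved examples [6], but discrete examples separate them by polynomial factors [9, 19], and general comparisons are given in [7]. The two-column update is due to Hoff [10], who visits the pairs in random order. For the uniform target, its random scan is Kac's walk. The spectral gap of that walk is known [3, 16], and recent preprints bound its mixing time by $O(r^2\log r)$ [18] and $O(r^2)$ [13] steps. The closest lower bound we know is that of Sepehri [20], in Wasserstein distance. It concerns the uniform target and a different systematic sweep, whose law is singular for fewer than $r/2$ sweeps.

We borrow several tools. Relabeling (2) as a nearest-neighbor scheme is classical for the Jacobi eigenvalue method [14]. The forward and backward martingale decomposition comes from [15, 17]. Replacing a local current by a block average is familiar from interacting particle systems [8].

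Section 2 specifies the posterior and the scans, and Section 3 states the main results. Section 4 treats the uniform target. All proofs are in Section 5.

**1.2. Some notation.** We write $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms of a matrix, and $|\cdot|$ for Euclidean length. The letters $C$ and $c$ denote positive constants that depend at most on the hyperparameters $\alpha_0,\lambda_0$ below. We drop the sign convention that [11] places on the columns of $O$, since the posterior and all our observables are invariant under sign changes.

## 2. The posterior and the two scans.

Throughout, $n\ge2$, $r\ge6$, $u\le r/2$, and the predictors are centered. We use the prior of [11, Section 3]:

- $\mu$ is flat, and $\eta$ has a proper matrix normal prior given the other parameters.
- $O$ has density proportional to $\exp\{-\operatorname{tr}(\mathbf D^{-1}O^T\mathbf GO)/2\}$, with $\mathbf D$ diagonal.
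- The diagonals of $\Omega$ and $\Omega_0$ are ordered i.i.d. samples from inverse gamma laws with positive parameters $(\alpha,\lambda)$ and $(\alpha_0,\lambda_0)$.

We assume that $\mathbf G=0$ or that the last $m$ diagonal entries of $\mathbf D$ are equal. Thus the prior may be informative about the envelope, but not about the basis of its complement.

Let $o_1,\dots,o_m$ be the columns of $\Gamma_0$, and let $\omega_1\ge\dots\ge\omega_m$ be the diagonal of $\Omega_0$. Put $\tau_i=1/\omega_i$ and $z_i=\mathbb Y_co_i$, where $\mathbb Y_c$ is the centered $n\times r$ response matrix. The samplers act on $(O,\Omega,\Omega_0)$, with $\mu$ and $\eta$ integrated out. By [11, (15)], the posterior density of $(\Gamma_0,\tau)$ given $(\Gamma,\Omega)$ is proportional to

$$
\prod_{i=1}^m\tau_i^{(n-1)/2+\alpha_0-1}e^{-\tau_i(\lambda_0+|z_i|^2/2)}\;1\{\tau_1\le\dots\le\tau_m\}. \tag{3}
$$

An *update of the pair* $(i,j)$ replaces $(o_i,o_j)$ by

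$$
(o_i\cos\theta+o_j\sin\theta,\ -o_i\sin\theta+o_j\cos\theta),
$$

where $\theta$ has density proportional to the posterior density of the resulting state. Pairs involving material columns are updated in the same way.

**DEFINITION 1.** A *row-cyclic sweep* updates the immaterial pairs consecutively, in the order (2) with $m$ in place of $r$. Before or after this stage, each material column makes one consecutive pass through $o_1,\dots,o_m$. Outside these stages and passes, the sweep may update pairs of material columns, and may make any posterior-preserving updates of the eigenvalues that leave $O$ fixed.

This covers (2) applied to all of $O$, and also versions that treat the three kinds of pairs in separate loops. The samplers of [11] are spelled out in its supplement, which we have not consulted. Our lower bound applies to any implementation that satisfies Definition 1.

**DEFINITION 2.** A *random scan* makes one update per step, either of a pair of columns or, by a Gibbs step, of some eigenvalues. The choices are i.i.d., and each immaterial pair has probability at least $r^{-2}$.

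Every chain starts from the posterior. We consider two settings.

**(A)** *Data from the model.* Here $\alpha_0>2$, $\mu$ is arbitrary, the other parameters are drawn from the prior, and the data are drawn from (1). Expectations include the data.

**(B)** *Arbitrary data.* The data are fixed, and $\hat\sigma^2=\|\mathbb Y_c\|_F^2/(nr)$. For standardized responses, $\hat\sigma\le1$.

The derivative of the log posterior along the rotation of the pair $(i,j)$ is

$$
s_{ij}=(\tau_j-\tau_i)\,z_i^Tz_j.\qquad\text{We put}\qquad \kappa^2=m^{-2}\sum_{i<j}Es_{ij}^2 .
$$

**LEMMA 1.** *In setting* (A), $\kappa^2\le n$. *In setting* (B), $\kappa^2\le Cn^2\hat\sigma^2$.

## 3. Comparison of the scans.

For $v\in\mathbb R^m$, let $M_v=\sum_iv_io_io_i^T$. Our main observable is

$$
M=M_w,\qquad w_i=i-(m+1)/2 .
$$

It is obtained from the immaterial part of $\Sigma$ by replacing the eigenvalues with their centered ranks. Reversing the order of the columns changes $M$ to $-M$. Superscripts denote iterates, and

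$$
\rho_k=E\operatorname{tr}\big(M^{(0)}M^{(k)}\big)/|w|^2,\qquad |w|^2=m(m^2-1)/12 .
$$

**3.1. The row-cyclic scan.** Let $d_k$ be the total variation distance between the posterior and the law of the state after $k$ sweeps, given the data and the starting point.

**THEOREM 1.** *For $k\ge1$, put*

$$
\delta_k=\Big(\frac{k^2n}{r}\Big)^{1/3}+\frac{ku}{r}\ \ \text{in setting (A)},\qquad
\delta_k=(1+\hat\sigma)\Big(\frac{k^2n^{7/2}}{r}\Big)^{1/3}+\frac{ku}{r}\ \ \text{in setting (B)}.
$$

*After $k$ row-cyclic sweeps,*

$$
E\big\|M^{(k)}-(-1)^kM^{(0)}\big\|_1\le Cr^2\delta_k. \tag{4}
$$

*Consequently, $(-1)^k\rho_k\ge1-C\delta_k$ and $Ed_k\ge\frac12-C\delta_k$.*

In setting (A), with $u\le(rn)^{1/2}$, convergence therefore takes at least $c(r/n)^{1/2}$ sweeps. With $n$ and $u$ fixed, it takes at least order $r^{1/2}$ sweeps for every standardized data set. These bounds hold even if all eigenvalues are redrawn exactly, given $O$, in every sweep.

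**REMARK 1.** The condition $n=o(r)$ is necessary for the reversal. Take $u=0$ in setting (A), and put $S_0=\mathbb Y_c^T\mathbb Y_c-(n-1)\bar\omega I$, where $\bar\omega=\lambda_0/(\alpha_0-1)$. By the Gaussian description of the $z_i$ in Section 5.1,

$$
E\operatorname{tr}(MS_0)=-\frac{n-1}2\sum_{i<j}E(\omega_i-\omega_j)\le-cnr^2,\qquad E\|S_0\|_F^2\le C(n^2r+nr^2).
$$

The Cauchy–Schwarz inequality gives $E\|E(M\mid\mathbb Y)\|_F^2\ge cr^3n/(n+r)$. Jensen's inequality, applied to $M^{(0)}+M^{(1)}$, then gives $1+\rho_1\ge cn/(n+r)$.

**3.2. The random scan.** In the next theorem, time is counted in single updates.

**THEOREM 2.** *Let $\sum_iv_i=0$ and $\max_{i,j}|v_i-v_j|\le1$. In either setting, $E\|E(M_v\mid\mathbb Y)\|_F^2\le\kappa^2/2$. After $t\ge1$ steps of a random scan,*

$$
0\le E\operatorname{tr}\big(M_v^{(0)}M_v^{(t)}\big)\le\frac{(2+\kappa^2)r^2}{t}+\kappa^2 .
$$

*In particular, $0\le\rho_t\le C(nr/t+n/r)$ in setting* (A).

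Thus, in setting (A) with $u$ fixed and $n=o(r)$, the numbers of pair updates that the two scans need to decorrelate $M$ differ by a factor of at least $c(r/n)^{3/2}$.

**3.3. Estimating the covariance matrix.** Let $\bar\Sigma=E(\Sigma\mid\mathbb Y)$. For either scan, define the relative Monte Carlo error

$$
\operatorname{err}(k)=E\Big\|\frac1k\sum_{j=1}^k\Sigma^{(j)}-\bar\Sigma\Big\|_F^2\Big/E\|\Sigma-\bar\Sigma\|_F^2 .
$$

For independent posterior draws it would equal $1/k$.

**COROLLARY 1.** *In setting* (A), *fix $u$, $\alpha>2$, $\lambda$, $\alpha_0$ and $\lambda_0$. Let $r\to\infty$ with $n=o(r)$.*

1. *There is $c_*>0$, depending only on $\alpha_0$, such that the row-cyclic scan has $\operatorname{err}(k)\to c_*$ whenever the number $k$ of sweeps is even and $k=o((r/n)^{1/2})$.*
2. *The random scan has $\operatorname{err}(t)\to0$ whenever the number $t$ of steps satisfies $t/(nr)\to\infty$.*

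**REMARK 2.** We do not know whether the exponent $1/2$ in the lower bound is optimal. Theorem 2 concerns the observables $M_v$, and is not a bound on the mixing time of the random scan. We make no claim about the autocorrelations of the regression coefficients.

## 4. Example: The uniform target.

Now let the target be the uniform law on $r\times r$ orthogonal matrices, with columns identified up to sign. Here the lower bound is stronger, and its order of magnitude is sharp. For an ordering of the pairs, let $\varrho$ be the spectral radius of one sweep on mean-zero square-integrable functions.

**THEOREM 3.**

1. *For the row-cyclic order, $\varrho\ge\cos^r(\pi/r)\ge1-\pi^2/(2r)$.*
2. *For every order, $\varrho\le(1+1/(16r))^{-1/2}$.*
3. *Fix $\epsilon>0$ and let $k\le(1-\epsilon)\pi^{-2}r\log r$. From any starting point, the total variation distance to the target after $k$ row-cyclic sweeps tends to one as $r\to\infty$.*

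A single random update has spectral gap asymptotic to $1/(2r)$. In terms of the gap, an entire row-cyclic sweep is therefore asymptotically worth at most $\pi^2$ random updates. By part 2, no order is worse by more than a constant factor. By part 3, the row-cyclic scan needs at least order $r^3\log r$ updates to mix, in contrast with the bounds of [13, 18] for the random scan.

## 5. Technical proofs.

We regard the data as a part of the state $X$ that is never updated. Every state visited then has the same law. The update of a pair $e$ acts on functions as a conditional expectation $P_e$, which is an orthogonal projection in $L^2$. For matrix-valued functions, we use the inner product $\langle f,g\rangle=E\operatorname{tr}(f^Tg)$ and its norm $\|\cdot\|_2$.

**5.1. Proof of Lemma 1.** Consider setting (A). Integrating out $\mu$ leaves the likelihood of $\mathbb Y_c$. Hence $\mathbb Y_c$ and a posterior draw have the same joint law as $\mathbb Y_c$ and the parameter that generated it. Since $\Gamma_0^T\Gamma=0$, we obtain the following description.

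> (G) The $\omega_i$ are an ordered i.i.d. inverse gamma sample. Given $\omega$, the $z_i$ are independent $N(0,\omega_iI)$ vectors in the space orthogonal to $\mathbf 1_n$, which has dimension $q=n-1$.

Thus $E(s_{ij}^2\mid\omega)=q(\omega_i-\omega_j)^2/(\omega_i\omega_j)$. For two independent inverse gamma variables, this expression has mean $2q/(\alpha_0-1)$. Therefore $\kappa^2\le q/(\alpha_0-1)\le n$.

Consider setting (B). Let $\partial$ denote differentiation along the rotation of $e=(i,j)$, so that $\partial o_i=o_j$ and $\partial o_j=-o_i$. Integration by parts on the circle gives, for smooth $f$,

$$
P_e(\partial f+s_ef)=0. \tag{5}
$$

Taking $f=s_e$ yields $Es_e^2=E(\tau_i-\tau_j)(|z_j|^2-|z_i|^2)$. Summing over pairs gives $m^2\kappa^2\le\|\mathbb Y_c\|_F^2\,E\sum_i\tau_i$. The constraint in (3) defines a cone. Hence, given $O$, the variable $\sum_i\tau_i(\lambda_0+|z_i|^2/2)$ has a gamma law with shape $m(q/2+\alpha_0)$ and unit scale. It follows that $E\sum_i\tau_i\le m(q/2+\alpha_0)/\lambda_0$, which proves the lemma. □

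**5.2. Proof of Theorem 1.** For $e=(i,j)$ with $i<j$, define

$$
J_e=o_io_i^T-o_jo_j^T,\qquad H_e=o_io_j^T+o_jo_i^T,\qquad Q_e=\tfrac12s_eH_e .
$$

At any state, the $H_e$ are orthogonal to one another and to every $J_{e'}$. Also $\|H_e\|_F^2=\|J_e\|_F^2=2$. Since $\partial H_e=-2J_e$, equation (5) gives

$$
P_e(J_e-Q_e)=0. \tag{6}
$$

We first describe the immaterial stage of a sweep. Let $X^-$ and $X^+$ be the states before and after this stage. Let $X_e^-$ and $X_e^+$ be the states before and after the update of $e$.

**LEMMA 2.** *Suppose that each pair is updated once, and that each column meets its partners in increasing order. Give column $i$ the label $i$, and exchange labels at each update. Then, just before the update of $(i,j)$, these columns have labels $j-i$ and $j-i+1$. At the end, column $i$ has label $m+1-i$. Moreover,*

$$
-M(X^+)-M(X^-)=\sum_e\tfrac12\{J_e(X_e^-)+J_e(X_e^+)\}. \tag{7}
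$$

PROOF. Suppose inductively that each earlier exchange raised the label of the column with the smaller index by one, and lowered the other label by one. Then column $i$ has label $i-(i-1)+(j-i-1)=j-i$, and column $j$ has label $j-(i-1)$. So the present exchange does the same. The final label of column $i$ is $i-(i-1)+(m-i)$.

Now follow the matrix $\sum_i\{\text{label}_i-(m+1)/2\}o_io_i^T$. It starts at $M(X^-)$ and ends at $-M(X^+)$. The projection $o_io_i^T+o_jo_j^T$ is unchanged by the update of $e=(i,j)$. The two columns contribute a fixed multiple of this projection, plus $-J_e/2$ before the update and $+J_e/2$ after it. Summing the increments gives (7). □

By (3), an update reads and changes only its own two columns, so updates of disjoint pairs commute. Any two orders allowed in Lemma 2 differ by interchanges of consecutive disjoint pairs. Indeed, the first pair of one order is preceded in the other only by pairs disjoint from it, so we can move it to the front and repeat. All these orders therefore define the same kernel.

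We use this freedom as follows. By a rule depending only on $\omega$, split $\{1,\dots,m\}$ into intervals, called *blocks*. Select some of the products $I\times I'$ of a block and a later block, and call them *boxes*. A pair that lies in no box is *exceptional*. For each block $I$ in turn, visit the pairs within $I$, and then the pairs in $I\times I'$ for each later block $I'$ in turn, always lexicographically. This order is allowed in Lemma 2, and it visits each box without interruption.

For a box $B$, put $Q_B=\sum_{e\in B}Q_e$. For $e\in B$, let $\Phi_e$ be the sum of $Q_f$ over the pairs $f\in B$ visited after $e$. Let $N$ be the expected number of exceptional pairs, and put

$$
\mathcal Q=E\sum_B\|Q_B\|_1,\qquad \Lambda=E\sum_B\sum_{e\in B}\|\Phi_e(X_e^+)-\Phi_e(X_e^-)\|_F^2 .
$$

**LEMMA 3.** *For any such rule,*

$$
E\big\|M^{(k)}-(-1)^kM^{(0)}\big\|_1\le C\Big\{k(ur+N+\mathcal Q)+(kr)^{1/2}(r^2+r^2\kappa^2+\Lambda)^{1/2}\Big\}.
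$$

PROOF. Updates of eigenvalues and of material pairs leave $M$ fixed. Consider the pass of a material column $\gamma$. The matrix $M+x\gamma\gamma^T$ is unchanged by the update of $(\gamma,o_j)$ if $x=w_j$. Let $x$ run through $0,w_1,\dots,w_m,0$. Its total variation is $2(m-1)$, so the pass changes $M$ by at most $2r$ in trace norm.

We have

$$
(-1)^kM^{(k)}-M^{(0)}=\sum_{\ell=1}^k(-1)^\ell\big(M^{(\ell)}+M^{(\ell-1)}\big).
$$

Up to an error of trace norm at most $2kur$, this is an alternating sum of $k$ expressions of the form (7). Each exceptional pair contributes at most $2$ in trace norm.

Consider a box $B$, entered at the state $X_B$. Telescoping the partial sums $\Phi_e$ gives

$$
\sum_{e\in B}Q_e(X_e^-)=Q_B(X_B)+\sum_{e\in B}\{\Phi_e(X_e^+)-\Phi_e(X_e^-)\}.
$$

With $U_e=\frac12J_e+\Phi_e$ and $V_e=\frac12J_e-Q_e-\Phi_e$, the contribution of $B$ to (7) is therefore

$$
Q_B(X_B)+\sum_{e\in B}\{U_e(X_e^+)+V_e(X_e^-)\}. \tag{8}
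$$

By (6), $P_eU_e+P_eV_e=0$. Also $P_eU_e$ takes the same value at $X_e^-$ and $X_e^+$. So in (8) we may replace $U_e$ and $V_e$ by $\tilde U_e=U_e-P_eU_e$ and $\tilde V_e=V_e-P_eV_e$.

The pair being updated is a function of $\omega$, which is the same in $X_e^-$ and $X_e^+$. Given $\omega$, the update is reversible and stationary. By the Markov property, $\tilde U_e(X_e^+)$ has mean zero given the entire path up to $X_e^-$. Likewise, $\tilde V_e(X_e^-)$ has mean zero given the entire path from $X_e^+$ onward. Over all $k$ sweeps, the first terms are thus forward martingale differences and the second are backward martingale differences. Within each family, the terms are orthogonal.

Conditionally on $\omega$, we have

$$
E\|\Phi_e(X_e^+)-\Phi_e(X_e^-)\|_F^2=2\|\Phi_e-P_e\Phi_e\|_2^2,\qquad \|J_e\|_2^2=2,\qquad \|Q_e\|_2^2=\tfrac12Es_e^2 .
$$

Each of the two martingale sums therefore has squared $L^2$ norm at most $Ck(r^2+r^2\kappa^2+\Lambda)$. Now use $\|\cdot\|_1\le r^{1/2}\|\cdot\|_F$ for these sums, and the triangle inequality for the terms $Q_B(X_B)$. □

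The next lemma shows that rotation angles are small when the scores are large. It is what allows us to reach all $n=o(r)$.

**LEMMA 4.** *In setting* (A), *let $\theta$ be the angle used to update $(i,j)$, and put $T=|z_i|^2+|z_j|^2$. Then*

$$
E(T\sin^2\theta\mid\omega)\le C\,\frac{(\omega_i+\omega_j)^3}{(\omega_i-\omega_j)^2}.
$$

PROOF. Condition on $\omega$, and put $\zeta=|z_i|^2-|z_j|^2+2\mathrm i\,z_i^Tz_j$. By (G), this is a sum of $q$ i.i.d. complex variables, and its mean is $\nu=q(\omega_i-\omega_j)$. The update fixes $T$ and sends $\zeta$ to $\zeta'=e^{-2\mathrm i\theta}\zeta$. Hence

$$
2|\nu\sin\theta|=|\nu-e^{-2\mathrm i\theta}\nu|\le|\zeta'-\nu|+|\zeta-\nu| .
$$

By stationarity, $(T,\zeta')$ has the law of $(T,\zeta)$. Therefore

$$
\nu^2E(T\sin^2\theta)\le E(T|\zeta-\nu|^2)\le(ET^2)^{1/2}(E|\zeta-\nu|^4)^{1/2}\le Cq^2(\omega_i+\omega_j)^3. \qquad\square
$$

We now prove (4). Its left side is at most $r^2$, so we may assume $\delta_k\le1$.

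*Setting* (A). Fix $h\in(0,1]$. For $a\in\mathbb Z$, let $I_a=\{i:ah\le\log\omega_i<(a+1)h\}$. These sets are intervals because the $\omega_i$ are ordered. Take them as blocks, and let two blocks form a box when their indices $a$ differ by at least two. Write $\xi,\xi',\xi''$ for independent variables with the inverse gamma law of parameters $(\alpha_0,\lambda_0)$. The density of $\log\xi$ is bounded. An exceptional pair has $|\log\omega_i-\log\omega_j|\le2h$, so

$$
N\le Cr^2h. \tag{9}
$$

To bound $\mathcal Q$, let $Z_a$ have columns $z_i$, and $Z_a'$ have columns $\tau_iz_i$, for $i\in I_a$. For $B=I_a\times I_b$,

$$
\|Q_B\|_1\le\|Z_a^TZ_b'-Z_a'^TZ_b\|_1\le\|Z_a\|_F\|Z_b'\|_F+\|Z_a'\|_F\|Z_b\|_F .
$$

By (G), $E\|Z_a\|_F^2=qm\,x_a$ and $E\|Z_a'\|_F^2=qm\,y_a$. Here $x_a$ and $y_a$ are the integrals of $\xi$ and $1/\xi$ over the event $ah\le\log\xi<(a+1)h$. The Cauchy–Schwarz inequality gives

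$$
\Big(\sum_ax_a^{1/2}\Big)^2\le\sum_a(1+|ah|)^{-2}\sum_a(1+|ah|)^2x_a\le\frac3h\,E\{\xi(2+|\log\xi|)^2\}\le\frac Ch,
$$

and the same bound holds for the $y_a$. Hence

$$
\mathcal Q\le qm\sum_ax_a^{1/2}\sum_by_b^{1/2}\le Cnr/h. \tag{10}
$$

To bound $\Lambda$, let $e=(i,j)$ lie in the box $I\times I'$, and put $S=\mathbb Y_c^T\mathbb Y_c$. The update of $e$ changes $o_io_i^T$ by a matrix $\Delta$, and $o_jo_j^T$ by $-\Delta$, where $\Delta^2=(o_io_i^T+o_jo_j^T)\sin^2\theta$. The only terms of $\Phi_e$ that change are $Q_{il}$ with $l\in I'$, $l>j$, and $Q_{lj}$ with $l\in I$, $l>i$.

The term $Q_{il}$ is the symmetric part of $(\tau_l-\tau_i)o_io_i^TSo_lo_l^T$. Its change is the symmetric part of $(\tau_l-\tau_i)\Delta So_lo_l^T$, which has squared Frobenius norm

$$
\tfrac12(\tau_l-\tau_i)^2\{(z_i^Tz_l)^2+(z_j^Tz_l)^2\}\sin^2\theta. \tag{11}
$$

The same formula holds for $Q_{lj}$, with $i$ and $j$ interchanged. The changes for different $l$ are orthogonal, because $\Delta So_l$ lies in the span of $o_i$ and $o_j$.

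Given $\omega$, the vector $z_l$ is independent of $(z_i,z_j,\theta)$. By Lemma 4, the conditional mean of (11) is therefore at most

$$
C\,\frac{(\omega_i-\omega_l)^2}{\omega_i^2\omega_l}\cdot\frac{(\omega_i+\omega_j)^3}{(\omega_i-\omega_j)^2}. \tag{12}
$$

Since $l$ and $j$ share a block, and the blocks of $i$ and $j$ form a box,

$$
|\omega_l-\omega_j|\le(e^h-1)\omega_j,\qquad |\omega_i-\omega_j|\ge(1-e^{-h})\omega_j,\qquad \omega_l\ge e^{-1}\omega_j .
$$

Thus $|\omega_i-\omega_l|\le(1+e)|\omega_i-\omega_j|$, and (12) is at most $C(\omega_i^2/\omega_j^2+\omega_j^2/\omega_i^2)$.

Sum this bound over all distinct $i,j,l$ with $|\log\omega_l-\log\omega_j|\le h$. That sum covers both kinds of terms. It is also symmetric in the eigenvalues, so their ordering can be ignored. Since $\alpha_0>2$,

$$
\Lambda\le Cr^3E\Big[\Big(\frac{\xi^2}{\xi'^2}+\frac{\xi'^2}{\xi^2}\Big)1\{|\log\xi''-\log\xi'|\le h\}\Big]\le Cr^3h. \tag{13}
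$$

By Lemmas 1 and 3 and the bounds (9), (10) and (13), the left side of (4) is at most

$$
Cr^2\Big\{\frac{ku}r+kh+\frac{kn}{rh}+\Big(\frac{kn}r+kh\Big)^{1/2}\Big\}.
$$

Put $\epsilon=(k^2n/r)^{1/3}\le1$ and choose $h=\epsilon^2/k$. Then $kh=\epsilon^2$, $kn/(rh)=\epsilon$ and $kn/r\le\epsilon^2$. This proves (4) in setting (A).

*Setting* (B). Take blocks of length $L=\lceil(knr)^{1/3}\rceil$, the last possibly shorter. Let every two distinct blocks form a box. Then $N\le rL$, and there are at most $2r^2/L^2$ boxes.

Each $Q_B$ has rank at most $4n$, and $\|Q_B\|_F^2=\frac12\sum_{e\in B}s_e^2$. The Cauchy–Schwarz inequality gives $\mathcal Q\le Cn^{1/2}r^2\kappa/L$.

Only the terms $Q_f$ for which $f$ shares an index with $e$ change when $e$ is updated. By orthogonality and stationarity, the corresponding summand of $\Lambda$ is at most $2\sum_fEs_f^2$, where the sum is over these $f$ in the box of $e$. Each $f$ is counted for at most $2L$ pairs $e$. Hence $\Lambda\le4Lr^2\kappa^2$.

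Put $\epsilon=(k^2n^{1/2}/r)^{1/3}\le1$. Then $kL/r\le2\epsilon^2$ and $kn^{1/2}/L\le\epsilon$. Lemma 3 now bounds the left side of (4) by $Cr^2\{ku/r+(1+\kappa)\epsilon\}$. With Lemma 1, this proves (4) in setting (B).

*The consequences.* The matrix $M^{(k)}-(-1)^kM^{(0)}$ has operator norm at most $m$. Therefore

$$
2|w|^2\{1-(-1)^k\rho_k\}=E\|M^{(k)}-(-1)^kM^{(0)}\|_F^2\le Cr^3\delta_k, \tag{14}
$$

which is the bound on $\rho_k$.

Given the starting point, the statistic $(-1)^k\operatorname{tr}(MM^{(0)})/|w|^2$ takes values in $[-1,1]$. Compare its mean after $k$ sweeps with its posterior mean, and then average. This gives

$$
2Ed_k\ge(-1)^k\rho_k-E\|E(M\mid\mathbb Y)\|_F^2/|w|^2 .
$$

Theorem 2, whose proof does not use Theorem 1, bounds the last term by $C\kappa^2/r$. By Lemma 1, this is at most $C\delta_k$ when $\delta_k\le1$. □

**5.3. Proof of Theorem 2.** Since $\sum_iv_i=0$, we have $M_v=m^{-1}\sum_{i<j}(v_i-v_j)J_{ij}$. Write $M_v=\sum_ef_e+g$, where

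$$
f_{ij}=\frac{v_i-v_j}m(J_{ij}-Q_{ij}),\qquad g=\sum_{i<j}\frac{v_i-v_j}mQ_{ij}.
$$

By (6), $P_ef_e=0$. The orthogonality relations give $\sum_e\|f_e\|_2^2\le1+\kappa^2/2$ and $\|g\|_2^2\le\kappa^2/2$. Since $E(M_v\mid\mathbb Y)=E(g\mid\mathbb Y)$, the first claim follows.

The random scan operator $K$ is a convex combination of orthogonal projections. It is therefore self-adjoint, with spectrum in $[0,1]$. Put $F=K^tM_v$ and $a=\langle M_v,F\rangle\ge0$. On $[0,1]$ we have $x^{2t}\le x^t$ and $x^{2t}(1-x)\le x^t/t$. The spectral theorem gives

$$
\|F\|_2^2\le a,\qquad r^{-2}\sum_e\|F-P_eF\|_2^2\le\langle F,(I-K)F\rangle\le a/t .
$$

Consequently,

$$
a=\sum_e\langle f_e,F-P_eF\rangle+\langle g,F\rangle\le a^{1/2}\Big\{r\,\Big(\frac{1+\kappa^2/2}t\Big)^{1/2}+\frac\kappa{\sqrt2}\Big\}.
$$

This yields $a\le(2+\kappa^2)r^2/t+\kappa^2$. For the bound on $\rho_t$, take $v=w/m$ and apply Lemma 1. □

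**5.4. Proof of Corollary 1.** Write $[A]=(r^{-1}E\|A\|_F^2)^{1/2}$. Let $\varphi$ be the decreasing function on $(-\frac12,\frac12)$ such that $\bar\omega+\varphi$, under Lebesgue measure, has the inverse gamma law of parameters $(\alpha_0,\lambda_0)$. Then $\int\varphi=0$ and $0<\int\varphi^2<\infty$.

Given $\epsilon>0$, choose a Lipschitz function $\psi$ with $\int\psi=0$ and $\int(\varphi-\psi)^2\le\epsilon^2$. The empirical quantile function of an i.i.d. sample with finite variance converges in $L^2$, in mean square [2]. The $u$ material directions contribute only $O(1)$ to the mean squared Frobenius norms below, because $\alpha>2$. By (G), therefore,

$$
\limsup\,[\Sigma-\bar\omega I-\psi(M/m)]\le\epsilon .
$$

Let $v$ be the centered version of the vector $(\psi(w_i/m))_i$. Then $[\psi(M/m)-M_v]\to0$. Theorem 2, applied to a multiple of $v$, gives $[E(M_v\mid\mathbb Y)]\to0$. Since $\epsilon$ is arbitrary, $[\bar\Sigma-\bar\omega I]\to0$. Thus

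$$
[\Sigma-\bar\Sigma]^2\to\int\varphi^2,\qquad \limsup\,[\Sigma-\bar\Sigma-\psi(M/m)]\le\epsilon. \tag{15}
$$

By stationarity, (15) holds at every iterate.

For part 1, recall that $\|\psi(A)-\psi(A')\|_F\le\operatorname{Lip}(\psi)\|A-A'\|_F$ for symmetric matrices, as one sees by expanding in the two eigenbases. By (14),

$$
\max_{j\le k}\,[\psi(M^{(j)}/m)-\psi((-1)^jM^{(0)}/m)]\to0 .
$$

Let $\psi_+(x)=\{\psi(x)+\psi(-x)\}/2$, and define $\varphi_+$ in the same way. For even $k$, the average of the $\Sigma^{(j)}-\bar\Sigma$ is within $\epsilon+o(1)$ of $\psi_+(M^{(0)}/m)$ in the norm $[\,\cdot\,]$. Also $[\psi_+(M/m)]^2\to\int\psi_+^2$. Letting $\epsilon\to0$ gives

$$
\operatorname{err}(k)\to c_*=\int\varphi_+^2\Big/\int\varphi^2 .
$$

This ratio does not depend on the scale $\lambda_0$. It is positive because $\varphi$ is unbounded at one endpoint and bounded at the other.

For part 2, Theorem 2 bounds the lag-$j$ inner product of $M_v$, divided by $r$, by a constant depending on $\psi$ times $\min\{1,nr/j+n/r\}$. Since $t/(nr)\to\infty$ and $n/r\to0$, it follows that $[t^{-1}\sum_{j=1}^tM_v^{(j)}]\to0$. Now apply (15) and let $\epsilon\to0$. □

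**5.5. Proof of Theorem 3.** Here $m=r$. We have $P_eM_v=M_{A_ev}$, where $A_e$ averages the two coordinates in $e$. A sweep therefore acts on $v$ by the product $A$ of the $A_e$, written from left to right in the order of the updates.

*Part 1.* Write $A_a=A_{a,a+1}$, and let $R$ be the matrix that reverses the coordinates. Each $A_e$ is unchanged when multiplied by the transposition of $e$. Insert these transpositions and move them all to the right. Lemma 2 then gives

$$
A=(A_1\cdots A_{r-1})(A_1\cdots A_{r-2})\cdots(A_1)\,R .
$$

Since $RA_aR=A_{r-a}$, the matrix $A^2$ is a word in the letters $A_a$. Deleting all letters but $A_a$ and $A_{a+1}$ leaves

$$
(A_aA_{a+1})^{r-1-a}A_a\cdot(A_{a+1}A_a)^aA_{a+1}=(A_aA_{a+1})^r .
$$

Letters with nonconsecutive indices commute. Hence $A^2=(A_1\cdots A_{r-1})^r$, as in the familiar identity for the full twist in the braid group.

Represent a centered vector $v$ by its partial sums $h_a=v_1+\dots+v_a$, with $h_0=h_r=0$. The matrix $A_1\cdots A_{r-1}$ sends $h$ to the solution of the Gauss–Seidel recursion

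$$
h_a'=(h_{a-1}+h_{a+1}')/2,\qquad h_r'=0 .
$$

Put $b=\cos(\pi/r)$ and $h_a=b^{-a}\sin(\pi a/r)$. Substitution shows that $h'=b^2h$. For the corresponding $v$, we thus have $A^2v=b^{2r}v$. The entries of $M_v$ have mean zero, so $\varrho\ge b^r\ge1-\pi^2/(2r)$.

*Part 2.* We use two published results.

- Kac's walk on $SO(r)$ has spectral gap $(r+2)/\{2r(r-1)\}$ [3, 16]. Hence $\sum_e(I-P_e)\ge(r+2)/4$ on mean-zero functions.
- Let the $P_e$ be orthogonal projections, each commuting with all but $g$ others, and suppose that $\sum_e(I-P_e)\ge\gamma$ on the complement of their common range. Then their product, in any order, has squared norm at most $(1+\gamma/g^2)^{-1}$ on that complement [1, Lemma 2].

Here $g=2(r-2)$ and $\gamma=(r+2)/4$, so $\gamma/g^2\ge1/(16r)$.

*Part 3.* We follow the eigenfunction method of [21]. Total variation distance is nonincreasing in $k$, so it suffices to treat even $k$. Let $v$ be as in part 1. Put $\Xi=M_{\operatorname{sign}(v)}(O^{(0)})$ and $f(O)=\operatorname{tr}\{\Xi M_v(O)\}$. After $k$ sweeps, $f$ has mean $b^{rk}\sum_i|v_i|$. Its stationary mean is zero.

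Let $e_1,\dots,e_T$ be the pairs updated in these sweeps, and let $O_t$ be the state after $t$ updates. Put $v^{[t]}=A_{e_{t+1}}\cdots A_{e_T}v$. The Doob martingale of $f(O_T)$ is $\operatorname{tr}\{\Xi M_{v^{[t]}}(O_t)\}$. The update of $e_t$ leaves $M_{v^{[t-1]}}$ fixed, and $\Xi$ has operator norm at most one. So the $t$th increment is at most $\sqrt2\,|v^{[t]}-v^{[t-1]}|$ in absolute value.

The $A_e$ are orthogonal projections, so $\sum_t|v^{[t]}-v^{[t-1]}|^2\le|v|^2$. The variance of $f(O_T)$ is therefore at most $2|v|^2$ from any starting point. For the stationary chain, this gives $\operatorname{Var}f\le2|v|^2+b^{2rk}\operatorname{Var}f$ for all even $k$. Hence the stationary variance is also at most $2|v|^2$.

The formula for $h_a$ gives $\max_i|v_i|\le C/r$ and $\sum_i|v_i|\ge1/2$. Thus $|v|^2\le C(\sum_i|v_i|)^2/r$. By Chebyshev's inequality, the total variation distance is at least

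$$
1-\frac{C}{r\,b^{2rk}}=1-\frac Cr\exp\{(1+o(1))\pi^2k/r\}.
$$

This tends to one in the stated range of $k$. □
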